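# Correcting a Corrupted Gaussian Source Without Learning It

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data source is corrupted, one may wish to repair its samples using structure that the clean source is known to have. One can always learn the clean distribution and sample from the estimate. Canonne, Gouleakis and Rubinfeld asked when such a *sampling corrector* can use fewer samples than learning. We answer this question, up to logarithmic factors, for $d$-dimensional Gaussians with identity covariance. Suppose that the source is $\varepsilon$-close to such a Gaussian, and that the output must follow one within distance $\alpha$ of the source. Learning takes $\Theta(d/\alpha^2)$ samples. We prove that correcting takes $\tilde\Theta(\varepsilon d/\alpha^2)$ samples when $\varepsilon\sqrt{\log(1/\varepsilon)}\ll\alpha\ll\varepsilon\sqrt d$, and that in high dimension it is as hard as learning when $\alpha=O(\varepsilon)$. One step of the corrector resembles the mixture correction that Gillman et al. introduced for self-consuming training loops. Our lower bounds also rule out dimension-independent confidence boosting for correctors.

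## 1 Introduction

Knowledge about a distribution can be used to repair samples from it. Gillman et al. (2024) showed that such repairs stabilize a generative model trained on its own outputs. Their idealized correction of strength $\gamma$ is

$$\pi_\gamma p=\frac{p+\gamma p^\star}{1+\gamma},\tag{1}$$

where $p^\star$ is the optimal model. In their Gaussian example, the corrector is given the true parameters. We study the cost of correction when only the Gaussian form is known.

This is an instance of the first open problem of Canonne, Gouleakis and Rubinfeld (2018, §1.3), who ask for properties that are strictly cheaper to correct than to learn. They open with the example of a corrupted Gaussian, and they suggest that removing noise may be less demanding than robust learning (§1.4). To our knowledge, the best known corrector with dimension-free error for this family is still the one that learns the mean.

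Our **main theoretical findings** (Theorems 4.3 and 4.4) concern any number of outputs. For one output, dimension $d\ge1/\varepsilon$ and failure probability $\varepsilon^3$, they are as follows, with $C$ a large constant.

1. If $\alpha=C\varepsilon$, correcting takes $\Theta(d/\varepsilon^2)$ samples, the same as learning.
2. As $\alpha$ grows to $C\varepsilon\sqrt{\log(1/\varepsilon)}$, the cost relative to learning falls like $\exp(-\Theta(\alpha^2/\varepsilon^2))$, up to logarithms.
3. From there until $\alpha$ approaches $\varepsilon\sqrt d$, correcting takes $\tilde\Theta(\varepsilon d/\alpha^2)$ samples.
4. If $\alpha\ge C\varepsilon\sqrt d$, then $\tilde O(\sqrt d)$ samples suffice.

The corrector therefore samples from a Gaussian whose mean it cannot locate. A weak linear tilt makes this possible. It can be written in the form (1), which is affine in $p$ and divides the deviation from $p^\star$ by $1+\gamma$. In this notation we take a *signed* function $p$, with a known Gaussian as $p^\star$, and then undo the division by repetition.

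## 2 Related Work

### 2.1 Correcting Samples with Structural Knowledge

Canonne et al. (2018) defined sampling correctors. They gave cheap ones for independence of two variables and for distributions very close to monotone. The latter also mixes with a fixed distribution.

Our sampling step is related to Bernoulli factories (Keane and O'Brien, 1994), Poisson estimators (Beskos et al., 2006) and covariance compensation in stochastic gradient samplers (Ahn et al., 2012). Generating a batch from its sample mean is also used in sample amplification (Axelrod et al., 2020).

### 2.2 Estimating Gaussians from Corrupted Data

Robust mean estimation has minimax error of order $\varepsilon+\sqrt{d/n}$ (Chen et al., 2018). Resilience (Steinhardt et al., 2018) lets one approximate the clean *empirical* mean more accurately than this. That fact and directionwise trimming (Lugosi and Mendelson, 2021) motivate our bias estimate.

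The quantity $\varepsilon d/\alpha^2$ also appears in robust mean testing (Canonne et al., 2023), and the corresponding rate $\sqrt{\varepsilon d/n}$ appears in work on empirical sensitivity (Iverson et al., 2026). Those results concern tests and estimates, whereas a corrector is constrained only through the law of its output.

Our first lower bound combines a fingerprinting statistic (Bun et al., 2014; Dwork et al., 2015) with Chebyshev approximation for Poisson counts (Wu and Yang, 2019). Our second uses the hidden-direction distributions of Diakonikolas et al. (2017).

## 3 Overall Correction Procedure

Algorithm 1 summarizes the corrector, and Appendix A specifies each step. We write $\varphi$ for the standard normal density and $[z]_t$ for $z$ clipped to $[-t,t]$. Every step uses fresh samples.

> **Algorithm 1: Gaussian Sampling With Correction**
>
> **Input:** samples from $D$.
> **Parameters:** number of outputs $T$, correction strength $\gamma$, scale $\kappa$.
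>
> 1. Move the origin to a rough estimate of the clean mean $\mu$.
> 2. Learn a point-wise truncation $\Phi$. Write $W=\Phi(X)$ for $X\sim D$.
> 3. Compute an estimate $\hat b$ of the bias $b=\mathbb EW-\mu$.
> 4. Draw $N\sim\mathrm{Poi}(1+\gamma)$, copies $W_1,\dots,W_N$ of $W$, and independent scalars $a_i$ with density $\varphi(a)\big(1+[\tfrac{a}{\kappa(1+\gamma)}]_1\big)$. Draw
> $$Z\sim\mathcal N\Big(\kappa\sum_i a_iW_i,\ \ \frac IT-\kappa^2\sum_iW_iW_i^\top\Big).$$
> Set $Z=0$ instead if $N>2(1+\gamma)$ or if this covariance is not $\succeq I/(2T)$.
> 5. Draw independent $\zeta_1,\dots,\zeta_T\sim\mathcal N(0,I)$, with average $\bar\zeta$.
>
> **Return** $Y_k=Z-\hat b+\zeta_k-\bar\zeta$ for $k\le T$, in the original coordinates.

The sample budget does not allow us to estimate either $\mu$ or $\mathbb EW$ to accuracy $\alpha$. Their difference is easier to estimate, because it arises from a small fraction of the samples. Step 4 then samples from a Gaussian centered at $\mathbb EW$ without estimating that center.

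## 4 Theoretical Analysis

### 4.1 Preliminaries

Write $\mathcal N_m=\mathcal N(m,I_d)$, and let $d_{\rm TV}$ be total variation distance. We formalize the batch correctors of Canonne et al. (2018) as follows.

**Definition 4.1.** An *$(\varepsilon,\alpha,\delta)$-corrector with $T$ outputs* is a randomized algorithm that receives independent samples from a distribution $D$ on $\mathbb R^d$ and returns $T$ points. Whenever $d_{\rm TV}(D,\mathcal N_\mu)\le\varepsilon$ for some $\mu$, the joint law of these points must be within total variation $\delta$ of a mixture of laws $\mathcal N_m^{\otimes T}$ with $d_{\rm TV}(\mathcal N_m,D)\le\alpha$.

We denote the least possible worst-case number of samples by $n^\star$.

Throughout, we use the abbreviations

$$R=\frac\alpha\varepsilon,\qquad \ell=\log\frac1\varepsilon,\qquad L_0=\log\frac d\varepsilon,\qquad L=\log\frac{dT}{\varepsilon\delta}.$$

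The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $L$.

#### 4.1.1 Understanding the failure probability $\delta$

Returning $T$ raw samples is a valid corrector when $\delta\ge T\varepsilon$. The problem for one output is therefore interesting only when $\delta<\varepsilon$. Our upper bound depends polylogarithmically on $1/\delta$, and our main lower bound already applies when $\delta=c\varepsilon/\ell$.

#### 4.1.2 Understanding the correction $\pi_\gamma$

Suppose that a point contains the noise term $\kappa aW$, with $a\sim\varphi$. To first order, translating the point by $W$ replaces $\varphi$ with $p(a)=\varphi(a)(1+a/\kappa)$. This function takes negative values, so we cannot sample from it. Applying (1) with $p^\star=\varphi$ gives

$$\pi_\gamma p(a)=\varphi(a)\Big(1+\frac a{\kappa(1+\gamma)}\Big),$$

whose negative part is exponentially small in $\kappa^2(1+\gamma)^2$.

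After covariance compensation, the effect of this tilt is *linear* in $W$. The source thus enters only through its mean. A Poisson number of tilts, with mean $1+\gamma$, restores the full translation.

### 4.2 Assumptions

We place no restriction on the form of the corruption. It may both add and remove probability mass.

**Assumption 4.2.** For a sufficiently small absolute constant $\varepsilon_0$ and a sufficiently large absolute constant $C_0$,

$$0<\varepsilon\le\varepsilon_0,\qquad C_0\varepsilon\le\alpha\le1/10,\qquad 0<\delta\le1/10.$$

### 4.3 Correcting Versus Learning

We can now state the main results.

**Theorem 4.3 (Correction Without Learning).** *Under Assumption 4.2,*

$$n^\star\le C\ell\log(1/\delta)\,\big(\varepsilon+e^{-cR^2}\big)\frac d{\alpha^2}+CL^4\big(T+\sqrt{dT}\big).$$

*If $\alpha\ge C\varepsilon\sqrt{d+\ell}$, the first term can be omitted.*

**Theorem 4.4 (Limits of Correction).** *Under Assumption 4.2, the following hold.*

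- **A.** *If $\alpha\le c\varepsilon\sqrt d/L_0^{3/2}$ and $\delta\le c\varepsilon/\ell$, then $n^\star\ge c\,\varepsilon d/(\alpha^2L_0)$.*
- **B.** *If $d\ge1/\varepsilon$, $R\le c\sqrt\ell$ and $\delta\le c\varepsilon^2$, then $n^\star\ge e^{-CR^2}d/\alpha^2$.*
- **C.** *In all cases, $n^\star\ge c\min\{T,d/\alpha^2\}$.*

The proofs are in Appendices A and B.

**Corollary 4.5.** *Suppose also that $d\ge1/\varepsilon$, $\delta=\varepsilon^3$ and $\alpha\le c\varepsilon\sqrt d/L_0^{3/2}$. If $T=1$ or $\alpha\le\sqrt\varepsilon$, then*

$$n^\star=\tilde\Theta\Big(\min\Big\{\frac d{\alpha^2},\ T+\big(\varepsilon+e^{-\Theta(R^2)}\big)\frac d{\alpha^2}\Big\}\Big).$$

*For fixed $R$ and sufficiently small $\varepsilon$, we have $n^\star=\Theta(d/\varepsilon^2)$ with no logarithmic factors.*

*Proof.* If $T=1$, then $\sqrt d\le\varepsilon d/\alpha^2$, because $\alpha^2\le\alpha\le\varepsilon\sqrt d$. If $\alpha\le\sqrt\varepsilon$, then $\sqrt{dT}\le T+d\le T+\varepsilon d/\alpha^2$. The upper bound follows from Theorem 4.3 and the learning bound $O(d/\alpha^2)$ of Lemma A.1.

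For the lower bound, combine the three parts of Theorem 4.4. When $R>c\sqrt\ell$, part B is not needed, since $e^{-CR^2}\le\varepsilon$ for large $C$. The last assertion follows from part B and Lemma A.1. ∎

**Example 4.6.** Take $T=1$ and $\alpha=C\varepsilon\sqrt\ell$ in Corollary 4.5. Correcting takes $\tilde\Theta(d/\varepsilon)$ samples. Learning takes $\Theta(d/(\varepsilon^2\ell))$ samples, even from an uncorrupted source.

Canonne et al. (2018, §1.3) also ask whether success probability $2/3$ can be boosted to $1-\delta$. They seek a cost depending on the original sample complexity, the batch size and $\delta$.

**Corollary 4.7.** *No general boosting procedure has a cost bounded in terms of these quantities, $\varepsilon$ and $\alpha$.*

*Proof.* Fix a small $\varepsilon$ and let $\alpha=C_0\varepsilon$. Returning $\lfloor1/(3\varepsilon)\rfloor$ raw samples is a corrector with failure probability $1/3$ in every dimension. By Theorem 4.4A, the cost of even one output with failure probability $c\varepsilon/\ell$ tends to infinity with $d$. ∎

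## 5 Toy Example: A Finite Synthetic Dataset

We illustrate the rate with a source suggested by synthetic augmentation. Draw $M$ points from the perfect model $\mathcal N_\mu$, fix them, and mix their empirical distribution into $\mathcal N_\mu$ with weight $\varepsilon$. This moves the mean by a vector of root mean square length $\varepsilon\sqrt{d/M}$.

Now take $n$ samples from the mixture, with $M\approx\varepsilon n$. Many synthetic points appear exactly once, and these look the same as real points. This suggests a bias of order $\sqrt{\varepsilon d/n}$, which equals $\alpha$ when $n=\varepsilon d/\alpha^2$.

This reasoning is only heuristic, since a corrector could use the repeated points to cancel the bias. The proof in Appendix B gives the synthetic points unequal weights, chosen so that multiplicities do not help.

## 6 Conclusion

Correcting a Gaussian source can cost an $\varepsilon$ fraction of what learning costs, and this saving is optimal up to logarithms throughout the main range of accuracies. The saving disappears when the permitted error is a constant multiple of the corruption level. Unknown covariances and polynomial-time correction remain open.

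## Appendix A. Mathematical Theory: The Proof of Theorem 4.3

### A.1 Mathematical Setup and Notation

Fix $\mu$ with $d_{\rm TV}(D,\mathcal N_\mu)\le\varepsilon$. Couple each sample $X$, independently, with some $G\sim\mathcal N_\mu$ so that $\mathbb P(X\ne G)\le\varepsilon$. Since $d_{\rm TV}(\mathcal N_m,\mathcal N_\mu)=2\int_0^{|m-\mu|/2}\varphi$, Assumption 4.2 gives

$$|m-\mu|\le\alpha\ \Longrightarrow\ d_{\rm TV}(\mathcal N_m,D)\le\alpha\ \Longrightarrow\ |m-\mu|\le5\alpha.\tag{2}$$

We use the following standard inequalities (see Tropp, 2012; Boucheron et al., 2013).

**Matrix Chernoff.** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and let $\lambda=\lambda_{\min}(\mathbb ES)$. Then $\mathbb P(\lambda_{\min}(S)\le\lambda/2)\le de^{-\lambda/(8B)}$. Also, $\mathbb P(\|S\|\ge x)\le d2^{-x/B}$ for $x\ge6\|\mathbb ES\|$.

**Symmetrization and contraction.** If $h$ is 1-Lipschitz, $h(0)=0$, and $U_i$ are independent copies of $U$, then

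$$\mathbb E\sup_{|u|=1}\Big|\frac1n\sum_ih(\langle U_i,u\rangle)-\mathbb Eh(\langle U,u\rangle)\Big|\le4\sqrt{\mathbb E|U|^2/n}.$$

**Bernstein.** If $\mathbb E|U|^k\le Ak!B^k$ for all $k\ge2$, the average of $n$ copies of $U$ is within $CB(\sqrt{Ax/n}+x/n)$ of its mean with probability $1-2e^{-x}$. A sum of independent centered variables bounded by $B$, with total variance $v$, has $L^p$ norm at most $C(\sqrt{pv}+pB)$.

**Gaussian matrices.** A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+x$ with probability $1-e^{-x^2/2}$.

### A.2 Centering and Truncation

The first lemma is standard. We include its proof because we also need it when $n<d$.

**Lemma A.1.** *From $n\ge C\log(1/\delta)$ samples one can compute $m_0$ such that, with probability $1-\delta$,*

$$|m_0-\mu|\le C\varepsilon+C\sqrt{(d+\log(1/\delta))/n}.$$

*Proof.* With probability $1-\delta/2$, at most $k=2\varepsilon n+C\log(1/\delta)\le n/10$ samples differ from their Gaussian partners.

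Let $s\ge20k/n$. The probability that at least $n/2-k$ of $n$ standard normals exceed $s$ is at most $e^{-cns^2}$. For $s\le4$, this follows from Hoeffding's inequality, since each exceeds $s$ with probability at most $1/2-s/10$. For $s>4$, it follows from the union bound $2^ne^{-ns^2/5}$.

Take a $1/2$-net of the unit sphere with at most $5^d$ points, and take $s$ of the order in the statement. With probability $1-\delta$, the empirical median in every net direction $u$ is within $s$ of $\langle\mu,u\rangle$. Let $m_0$ minimize the largest discrepancy from these medians. Then $|m_0-\mu|\le4s$. ∎

Define

$$t=R/100,\qquad \eta=\varepsilon+e^{-t^2/8},\qquad \sigma^2=1+\sqrt{d/T}.$$

Since $C_0$ is large, $t\ge1$ and $\eta\le1$. Step 1 applies Lemma A.1 with $C\log(1/\delta)(\eta d/\alpha^2+\sqrt{dT})$ samples and moves the origin to $m_0$. On success,

$$|\mu|\le C\varepsilon+10^{-3}\min\{\alpha/\sqrt\eta,\ (d/T)^{1/4}\}.$$

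Consequently,

$$|\mu|\le\sigma,\qquad|\mu|\le t/2,\qquad\eta|\mu|\le\alpha/100.\tag{3}$$

From now on, each step is analyzed conditionally on the success of the earlier ones.

**Lemma A.2.** *From at most $\sqrt{dT}$ samples one can construct $\Phi$ such that, with probability $1-\delta$, the vector $W=\Phi(X)$ has the following properties.*

1. *We have $|W|\le r$, where $r^2=O(d+\ell)$.*
2. *The event $A=\{W\ne G\}$ has probability at most $2\varepsilon$. Both $\mathbb E|W|^2\mathbf 1_A$ and $\mathbb E|G|^2\mathbf 1_A$ are at most $3\varepsilon r^2$.*
3. *We have $\|\mathbb EWW^\top\|\le CL^3\sigma^2$.*

*Proof.* Set $d_0=d$, $d_{j+1}=\lfloor d_j/(2\sigma^2)\rfloor$ and $r_j^2=C(d_j+\sigma^2+L_0)$. Let $J=O(L_0)$ be the first index with $d_J=0$.

Start from $V_0=\mathbb R^d$. Given $V_j$, let $\Pi_j$ be the projection onto it, and put

$$y_j(x)=\Pi_jx\,\mathbf 1\{|\Pi_jx|\le r_j\}.$$

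Let $V_{j+1}$ be the span of the values of $y_j$ at $d_{j+1}$ fresh samples. The total number of samples is at most $d/\sigma^2\le\sqrt{dT}$. Define $\Phi(x)=x$ if $|\Pi_jx|\le r_j$ for every $j<J$, and $\Phi(x)=0$ otherwise.

**We first prove parts 1 and 2.** Take $r=r_0$. Since $\dim V_j\le d_j$ and $|\mu|\le\sigma$, Gaussian concentration gives

$$\mathbb P(\Phi(G)\ne G)\le\varepsilon,\qquad \mathbb E|G|^2\mathbf 1\{|G|>r\}\le\varepsilon r^2.$$

Both parts follow.

**Next, we prove part 3.** Let $M_j=\mathbb Ey_j(X)y_j(X)^\top$, and put

$$\lambda_j=\frac{CLr_j^2}{d_{j+1}+1}=O(L^2\sigma^2).$$

We claim that $u^\top M_ju\le\lambda_j|u|^2$ for all $u\perp V_{j+1}$. This is immediate if $\lambda_j\ge r_j^2$. Otherwise, apply matrix Chernoff to the $d_{j+1}$ sampled matrices

$$(M_j+\lambda_jI)^{-1/2}(y_jy_j^\top+\lambda_jI)(M_j+\lambda_jI)^{-1/2}.$$

They have mean $I$ and norm at most $2r_j^2/\lambda_j$. With probability $1-\delta/J$, we obtain $M_j\preceq2\hat M_j+\lambda_jI$, where $\hat M_j$ is the empirical second moment. The claim follows because $\hat M_j$ vanishes on $V_{j+1}^\perp$.

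Write a unit vector as $u=\sum_ju_j$ with $u_j\in V_j\cap V_{j+1}^\perp$. We have $|\langle W,u_j\rangle|\le|\langle y_j(X),u_j\rangle|$. Hence

$$\mathbb E\langle W,u\rangle^2\le J\sum_j\lambda_j|u_j|^2=O(L^3\sigma^2).\qquad∎$$

### A.3 Estimating the Bias

**Proposition A.3.** *From $O(\log(1/\delta)(1+\ell\eta d/\alpha^2))$ samples one can compute $\hat b$ such that $|\hat b-b|\le\alpha$ with probability $1-\delta$.*

*Proof.* Let $h(z)=z-[z]_t$, which is odd and 1-Lipschitz. Take $n=\lceil C\ell\eta d/\alpha^2\rceil$ samples, and for each unit vector $u$ put

$$\hat h(u)=\frac1n\sum_ih(\langle W_i,u\rangle).$$

**We first compare the expectation with $\langle b,u\rangle$.** The expectations of $[\langle W,u\rangle]_t$ and $[\langle G,u\rangle]_t$ differ by at most $4\varepsilon t$.

For $z\sim\mathcal N(s,1)$, the function $s\mapsto\mathbb Eh(z)$ vanishes at zero. Its derivative is $\mathbb P(|z|>t)$, which is at most $2\eta$ when $|s|\le t/2$. By (3),

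$$|\mathbb E\hat h(u)-\langle b,u\rangle|\le4\varepsilon t+2\eta|\mu|\le0.06\alpha.$$

**Next, we bound the fluctuations.** We have

$$h(\langle W,u\rangle)=h(\langle G,u\rangle)+h(\langle W\mathbf 1_A,u\rangle)-h(\langle G\mathbf 1_A,u\rangle).$$

By contraction and Lemma A.2, the last two terms have expected uniform deviation $O(r\sqrt{\varepsilon/n})$.

For the first term, (3) gives $\mathbb P(|h(\langle G,u\rangle)|>x)\le2\eta e^{-tx/2}$. Its $k$th absolute moment is therefore at most $2\eta\,k!(2/t)^k$. On a $c\varepsilon$-net of the sphere, Bernstein's inequality bounds all deviations, with probability $0.99$, by

$$\frac Ct\Big(\sqrt{\frac{\eta d\ell}n}+\frac{d\ell}n\Big).$$

By the Gaussian matrix bound, with probability $0.99$ the deviation is Lipschitz in $u$ with constant $O(1+\sqrt{d/n}+|\mu|)=O(t)$. Passing from the net to the sphere thus costs $O(c\varepsilon t)$.

Recall that $\eta\ge\varepsilon$ and $\varepsilon t=\alpha/100$. Choosing $c$ small and then the constant in $n$ large makes each of these bounds an arbitrarily small multiple of $\alpha$. By Markov's inequality, with probability $0.9$,

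$$\sup_{|u|=1}|\hat h(u)-\langle b,u\rangle|\le\alpha/10.$$

A vector $b'$ minimizing $\sup_{|u|=1}|\hat h(u)-\langle b',u\rangle|$ is then within $\alpha/5$ of $b$.

Repeat this $O(\log(1/\delta))$ times, and return an estimate within $2\alpha/5$ of more than half of the estimates. With probability $1-\delta$, one exists and has error at most $3\alpha/5$. ∎

### A.4 Sampling Around an Unknown Mean

**Proposition A.4.** *Let $W$ be any random vector with $|W|\le r$ and $\|\mathbb EWW^\top\|\le v$. Put $q=1+\gamma$, $\beta=\sqrt{2\log(4q/\delta)}$ and $\kappa=\beta/q$. Suppose that*

$$q\ge C\log(1/\delta),\qquad q^2\ge C\beta^2T\big(qv+r^2\log(d/\delta)\big).$$

*Then Step 4 uses at most $2q$ samples, and the law of $Z$ is within total variation $\delta$ of $\mathcal N(\mathbb EW,I/T)$.*

*Proof.* Write $m=\mathbb EW$. Fix a measurable $f:\mathbb R^d\to[0,1]$, and define

$$F(y,\Sigma)=\int f\,d\mathcal N(y,\Sigma).$$

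Suppose that $\Sigma'=\Sigma-\kappa^2ww^\top\succ0$. Gaussian convolution and integration by parts give

$$\int F(y+\kappa aw,\Sigma')\varphi(a)\,da=F(y,\Sigma),$$

$$\int F(y+\kappa aw,\Sigma')\,a\varphi(a)\,da=\kappa\langle w,\nabla_yF(y,\Sigma)\rangle.$$

Since $\pi_\gamma p(a)=\varphi(a)(1+a/\beta)$, we obtain

$$\int F(y+\kappa aw,\Sigma')\,\pi_\gamma p(a)\,da=F(y,\Sigma)+\frac{\langle w,\nabla_yF(y,\Sigma)\rangle}{1+\gamma}.\tag{4}$$

The density used in Step 4 is nonnegative, and it integrates to one because clipping is odd. Its $L^1$ distance from $\pi_\gamma p$ is at most $2\varphi(\beta)/\beta\le\delta/(4q)$.

Let the pairs $(a_i,W_i)$ arrive at the times of a rate-$q$ Poisson process on $[0,1]$. Summing over arrivals up to time $s$, put

$$y_s=\kappa\sum_ia_iW_i,\qquad\Sigma_s=I/T-\kappa^2\sum_iW_iW_i^\top.$$

Let $\tau$ be the first time at which $\Sigma_s\not\succeq I/(2T)$. Our hypothesis gives $\kappa^2r^2\le1/(4T)$, so $\Sigma_s\succeq I/(4T)$ up to and including time $\tau$. On this range $F$ and $\nabla_yF$ are bounded.

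Consider the process

$$H_s=F\big(y_s+(1-s)m,\ \Sigma_s\big).$$

Between arrivals, its derivative is $-\langle m,\nabla_yF\rangle$. Before $\tau$, equation (4) shows that the arrival rate times the expected jump equals $\langle m,\nabla_yF\rangle$, up to an error of $\delta/4$. The two drifts cancel, and Dynkin's formula yields

$$|\mathbb EH_{\tau\wedge1}-F(m,I/T)|\le\delta/4.$$

The Poisson tail bound and matrix Chernoff for the first $\lfloor2q\rfloor$ vectors show that $\{N>2q\}\cup\{\tau\le1\}$ has probability at most $\delta/2$. Off this event, $H_1$ is the conditional expectation of $f(Z)$ given the arrivals. Therefore $|\mathbb Ef(Z)-F(m,I/T)|\le\delta$. ∎

*Proof of Theorem 4.3.* Run Steps 1–4 with failure parameter $\delta/4$. By Lemma A.2, we may take $v=CL^3\sigma^2$ and $q=CL^4(T+\sqrt{dT})$ in Proposition A.4.

Condition on the success of Steps 1–3, and set $m=\mathbb EW-\hat b$. Then $|m-\mu|\le\alpha$, so $\mathcal N_m$ is an admissible output distribution by (2).

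If $Z-\hat b$ had law exactly $\mathcal N(m,I/T)$, the outputs would be jointly Gaussian with mean $m$ and $\operatorname{Cov}(Y_j,Y_k)=\mathbf 1_{j=k}I$. They would thus have law $\mathcal N_m^{\otimes T}$. Proposition A.4 and averaging over Steps 1–3 prove correctness. Adding the sample counts gives the stated bound.

Finally, Lemma A.2 and Cauchy–Schwarz give $|b|\le\mathbb E|W-G|\mathbf 1_A=O(\varepsilon r)$. If $\alpha\ge C\varepsilon\sqrt{d+\ell}$, we may therefore take $\hat b=0$. Only the first inequality in (3) is then needed, so Step 1 uses $O(\log(1/\delta)\sqrt{dT})$ samples. ∎

### A.5 Discussion: The Main Limitation

Our results concern sample complexity. As written, Steps 1 and 3 search over directions and take time exponential in $d$. We have not matched the logarithmic factors or the constant in $e^{-\Theta(R^2)}$. We also do not know whether the term $\sqrt{dT}$ is necessary outside the range of Corollary 4.5.

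## Appendix B. Mathematical Theory: The Proof of Theorem 4.4

For parts A and B we keep only the first output of the corrector.

### B.1 Choosing the Synthetic Weights

For $j\ge1$, put $p_j(x)=x^{j-1}e^{-x}/j!$. For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$.

**Lemma B.1.** *For every integer $K\ge3$, there is a finitely supported signed measure $\nu$ on $[1/(10K),K/10]$ such that $1\le\|\nu\|\le5$ and*

$$\sum_{j\ge1}\Big|\int p_j\,d\nu-\mathbf 1_{j=1}\Big|\le5e^{-K/4}.$$

*Proof.* Rescale the Chebyshev polynomial of degree $K$ to the stated interval. At its $K+1$ extremal points, place the Lagrange weights for evaluation at zero. Then $\int P\,d\nu=P(0)$ for every polynomial $P$ of degree at most $K$. In particular, $\|\nu\|\ge1$.

The weights alternate in sign, as do the values of the Chebyshev polynomial. So $\|\nu\|$ is the absolute value of that polynomial at zero:

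$$\|\nu\|=\cosh\Big(K\log\frac{K+1}{K-1}\Big)\le5.$$

For complex $z$ we have $\sum_j|p_j(z)|\le e^{2|z|}$. Apply Cauchy's formula on $|z|=K/5$. On $[0,K/10]$, the absolute errors of the degree-$K$ Taylor polynomials of the $p_j$ sum to at most $e^{2K/5}2^{-K}\le e^{-K/4}$. Since $p_j(0)=\mathbf 1_{j=1}$, the lemma follows. ∎

### B.2 The Proof of Part A

Let $n=c_1\varepsilon d/(\alpha^2L_0)$ for a small absolute constant $c_1$. Suppose that a corrector uses at most $n/2$ samples. We choose the constant $c$ in the theorem after $c_1$. The hypotheses then give

$$CL_0^2\le\varepsilon n\le d/L_0,\qquad n\le e^{L_0},\tag{5}$$

with $C$ as large as we wish.

**We first construct a random source.** Take $K=\lceil40L_0\rceil$, take $\nu$ from Lemma B.1, and put $\theta=\varepsilon/(2\|\nu\|)\in[\varepsilon/10,\varepsilon/2]$.

Draw $\mu\sim\mathcal N(0,\tau^2I)$, where $\tau$ will be taken large last. Let $x_1,\dots,x_M$ be a Poisson process with intensity $\theta n\,|\nu|(dx)/x$. Given $\mu$, draw independent $Z_k\sim\mathcal N_\mu$. Define

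$$D\ \propto\ \mathcal N_\mu+\sum_k\frac{x_k}n\delta_{Z_k}.$$

The sum $\sum_kx_k$ has mean $\varepsilon n/2$ and summands at most $K/10$. By Chernoff's bound and (5), we have $d_{\rm TV}(D,\mathcal N_\mu)\le\varepsilon$ except with probability $\varepsilon^3$.

Give the atom $Z_k$ the mark $\psi_k=\theta+\operatorname{sign}\nu(\{x_k\})$, and put

$$V=\sum_k\psi_k(Z_k-\mu).$$

Since $|\psi_k|\le2$ and $\mathbb EM\le5\varepsilon nK\le205c_1d/R^2$,

$$5\alpha\,\mathbb E|V|\le10\alpha\sqrt{d\,\mathbb EM}\le150\sqrt{c_1}\,\varepsilon d.\tag{6}$$

**Next, we describe the data.** Take $\mathrm{Poi}(n)$ fresh points from $\mathcal N_\mu$, each with mark zero, and $\mathrm{Poi}(x_k)$ copies of each $Z_k$. Order them randomly. Given $D$ and their number, these are independent samples from $D$. The marks are not part of the data.

Let $X_1,\dots,X_N$ be the distinct observed points, and let $\bar X$ be their average. Poisson marking gives three facts.

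- Given $\mu$ and the multiplicities, the $X_i$ are independent with law $\mathcal N_\mu$.
- Given the data and $\mu$, the marks of the $X_i$ are independent, with laws depending only on their multiplicities.
- Given $\mu$, the unobserved atoms are independent of the data, and their positions have law $\mathcal N_\mu$ independently of their marks.

The expected number of points of multiplicity $j$ is $n(\mathbf 1_{j=1}+\theta\int p_j\,d|\nu|)$. Their expected total mark is $n(\theta\int p_j\,d\nu+\theta^2\int p_j\,d|\nu|)$. Let $\bar\psi_i$ be the conditional mean of the mark $\psi(X_i)$. Subtracting $\theta$ times the first quantity from the second gives

$$\mathbb E\sum_i|\bar\psi_i-\theta|=n\theta\sum_j\Big|\int p_j\,d\nu-\mathbf 1_{j=1}\Big|\le5\theta e^{-9L_0}.\tag{7}$$

Also, a point of multiplicity one has a nonzero mark with conditional probability at most $\varepsilon/2$.

Let $Y$ be the corrector's output. Replace it by $\bar X$ if too few samples are available or if $|Y-\bar X|>5\sqrt d$. When $N=0$, set $Y=\bar X=\mu$ for the analysis. Put $y=Y-\mu$ and $\xi=\langle y,V\rangle$.

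**Correctness makes $\xi$ small.** For an output with law $\mathcal N_m$ and $|m-\mu|\le5\alpha$, the expectation of $[\xi]_H$ given the source is at most $5\alpha|V|$. This holds because clipping is odd and 1-Lipschitz.

Such an output is within $3\sqrt d$ of $\mu$, and $\bar X$ is within $2\sqrt d$ of $\mu$, except with probability $e^{-cd}$. By (5), these exceptions, an invalid source and a shortage of samples have total probability at most $\varepsilon^2$. Thus (2) and (6) give, for every $H>0$,

$$\mathbb E[\xi]_H\le150\sqrt{c_1}\,\varepsilon d+2H(\delta+\varepsilon^2).\tag{8}$$

**The unknown mean makes $\xi$ large.** Write $\xi=\xi_1+\xi_2+\xi_3+\xi_4$, where

$$\xi_1=\sum_i(\psi(X_i)-\bar\psi_i)\langle y,X_i-\mu\rangle,\qquad \xi_2=\sum_{k\text{ unobserved}}\psi_k\langle y,Z_k-\mu\rangle,$$

$$\xi_3=\theta N\langle y,\bar X-\mu\rangle,\qquad \xi_4=\sum_i(\bar\psi_i-\theta)\langle y,X_i-\mu\rangle.$$

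The first two terms have conditional mean zero given the data, $\mu$ and $Y$. Given the multiplicities, each product $|y||X_i-\mu|$ has mean $O(d)$. So (7) gives $\mathbb E|\xi_4|=O(\varepsilon^2d)$.

Given the data and $Y$, with $N\ge1$, the vector $g=\bar X-\mu$ has law

$$\mathcal N\Big(\frac{\bar X}{1+N\tau^2},\ \frac I{N+\tau^{-2}}\Big).$$

Its conditional mean, multiplied by $N$, tends to zero in every $L^p$ as $\tau\to\infty$. We also have

$$\xi_3=\theta N\langle Y-\bar X,g\rangle+\theta N|g|^2,\qquad |Y-\bar X|\le5\sqrt d.$$

Hence $\mathbb E\xi_3\to\theta d\,\mathbb P(N\ge1)$. For large $\tau$,

$$\mathbb E\xi\ge\varepsilon d/20-O(\varepsilon^2d).\tag{9}$$

**Finally, clipping changes little.** Let $p=\lceil2\ell\rceil$. Let $A$ be the matrix with rows $X_i-\mu$, and let $A'$ consist of its rows of multiplicity at least two. There are at most $M$ such rows.

The counts $N$ and $M$ are Poisson, with means at most $2n$ and $O(d)$. By (5) and Gaussian concentration, each of

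$$|y|,\qquad\sqrt\varepsilon\,\|A\|,\qquad\|A'\|,\qquad\max_i|X_i-\mu|,\qquad\sqrt M$$

has $L^{2p}$ norm $O(\sqrt d)$.

Conditionally, the summands of $\xi_1$ have total variance $O(|y|^2(\varepsilon\|A\|^2+\|A'\|^2))$. They are bounded by $4|y|\max_i|X_i-\mu|$. Bernstein's and Hölder's inequalities give $\|\xi_1\|_p=O(pd)$.

Given $y$ and the marks, $\xi_2$ is Gaussian with variance at most $4M|y|^2$, so $\|\xi_2\|_p=O(\sqrt p\,d)$. The conditional law of $g$ gives $\|\xi_3\|_p=O(\theta\sqrt{pnd}+\theta d)=O(\sqrt p\,d)$.

We can therefore choose $H=Cpd$ with $\|\xi-\xi_4\|_p\le H/e$. Then

$$\mathbb E|\xi-[\xi]_H|\le\mathbb E|\xi_4|+\frac{\|\xi-\xi_4\|_p^p}{H^{p-1}}=O(\ell\varepsilon^2d).$$

Combining this with (8) and (9) yields

$$\varepsilon/20\le150\sqrt{c_1}\,\varepsilon+C\ell(\delta+\varepsilon^2).$$

This is false when $c_1$, $c$ and $\varepsilon_0$ are small enough, which proves part A. ∎

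### B.3 The Proof of Part B

**We first construct a one-dimensional source.** For $0\le j\le6$, let $m_j$ be the $j$th moment of $\mathcal N(10\alpha,1)$ minus that of $\mathcal N(0,1)$. Then $m_0=0$ and $|m_j|=O(\alpha)$.

Fix polynomials $P_0,\dots,P_6$ with $\int_{-1}^1x^iP_j(x)\,dx=\mathbf 1_{i=j}$ for $0\le i,j\le6$. For $B\ge1$, put

$$w(x)=-\mathbf 1_{|x|\le B}\sum_{j=1}^6m_jB^{-j-1}P_j(x/B),\qquad f(x)=\varphi(x-10\alpha)+w(x).$$

We have $|w|\le C_1\alpha/B^2$ for an absolute constant $C_1\ge1$. Take $B=C_1R$, so that $|w|\le\varepsilon/B$ and $\frac12\int|w|\le\varepsilon$.

Since $R\le c\sqrt\ell$, we have $\varphi(B+1)\ge\varepsilon$. Thus $f$ is a probability density. It has the same first six moments as $\varphi$, and

$$\chi^2:=\int\frac{(f-\varphi)^2}\varphi\le\alpha^2e^{CR^2}.$$

For a uniformly random unit vector $v$, let $D_v$ have density $f$ along $v$ and be independently standard Gaussian on $v^\perp$. It is $\varepsilon$-close to $\mathcal N_{10\alpha v}$.

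Suppose that a corrector uses $n$ samples, where $n\chi^2\le c_2d$ for a small constant $c_2\le1/8$. Project its output $Y$ onto the ball of radius $3\sqrt d$, and put $\xi=\langle Y,v\rangle$.

**Next, we bound two moments of $\xi$.** Let $\Lambda_v$ be the likelihood ratio of $D_v^{\otimes n}$ with respect to $\mathcal N_0^{\otimes n}$. Write $\mathbb E_0$ for expectation under the latter law.

Expand $f/\varphi$ in orthonormal Hermite polynomials, with coefficients $a_j$. For an independent copy $v'$ of $v$, put $\rho=\langle v,v'\rangle$. Then

$$\mathbb E_0\Lambda_v\Lambda_{v'}=\Gamma(\rho)^n,\qquad\Gamma(\rho)=1+\sum_{j\ge7}a_j^2\rho^j.$$

Since $\sum_{j\ge7}a_j^2=\chi^2$, we have

$$|\Gamma(\rho)^n-1|\le c_2d\,|\rho|^7e^{d\rho^2/8}.$$

The bound $\mathbb P(|\rho|>x)\le2e^{-dx^2/2}$ gives $\mathbb E|\rho|^ke^{d\rho^2/8}=O(d^{-k/2})$ for fixed $k$. Both $\rho$ and $\rho^2-1/d$ have mean zero. Hence

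$$\mathbb E_0\big|\mathbb E_v[v\Lambda_v]\big|^2=\mathbb E[\rho(\Gamma^n-1)]\le Cc_2d^{-3},$$

$$\mathbb E_0\big\|\mathbb E_v[(vv^\top-I/d)\Lambda_v]\big\|_F^2=\mathbb E[(\rho^2-1/d)(\Gamma^n-1)]\le Cd^{-7/2}.$$

By Cauchy–Schwarz, $|Y|\le3\sqrt d$ and $d\ge1/\varepsilon$, we obtain

$$\mathbb E\xi\le C\sqrt{c_2}/d\le\alpha,\qquad\mathbb E\xi^2\le9+Cd^{-3/4}\le C_2.$$

**We now use correctness.** Put $H=C_2/\alpha$. Then

$$\mathbb E[\xi]_H\le\mathbb E\xi+\mathbb E\xi^2/H\le2\alpha.$$

By (2), every admissible output mean satisfies $\langle m,v\rangle\ge5\alpha$. Under such a Gaussian, the clipped projection on $v$ has mean at least $4\alpha$. The projection onto the ball changes the output with probability at most $e^{-cd}$. Therefore

$$\mathbb E[\xi]_H\ge4\alpha-2H(\delta+e^{-cd})\ge3\alpha,$$

a contradiction. We conclude that $n>c_2d/\chi^2\ge e^{-CR^2}d/\alpha^2$. ∎

### B.4 The Proof of Part C

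Take $D=\mathcal N_\mu$. By (2) and Markov's inequality, the average of the $T$ outputs is within $5\alpha+C\sqrt{d/T}$ of $\mu$ with probability at least $0.8$.

Under the prior $\mu\sim\mathcal N(0,\tau^2I)$, the posterior after $n$ samples is Gaussian with covariance $I/(n+\tau^{-2})$. It gives mass at most $1/2$ to every ball of radius $c\sqrt{d/(n+\tau^{-2})}$. Letting $\tau\to\infty$ gives

$$c\sqrt{d/n}\le5\alpha+C\sqrt{d/T},$$

which proves the claim. ∎
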